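# The Exact Complexity of Pure Strategy Relevant Equilibria in Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding whether a finite deterministic concurrent game, given by an explicit transition table, has a pure Nash equilibrium that is Pareto optimal, or one that meets a social welfare threshold. The Pareto problem is $\Sigma_2^p$-complete for reachability and Rabin objectives, NP-complete for safety and coBüchi, P-complete for Büchi, $\mathsf P^{\mathsf{NP}}_\parallel$-complete for parity, and PSPACE-complete for Streett and Muller. Together with tight bounds for social welfare, this closes every gap in a classification by Bhaduri. It also shows that the $\mathsf P^{\mathsf{NP}}$ bound stated there for reachability fails unless the polynomial hierarchy collapses. The proofs close two older gaps as well: Pareto optimal equilibria in turn-based reachability games, and the existence of equilibria in concurrent Streett games. Finally, for every fixed nontrivial Muller condition, we show that the Pareto problem on turn-based games is complete for P, NP or $\Sigma_2^p$, according to two closure properties of the condition.

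## 1 Introduction

Games on finite graphs model systems whose components interact forever. When each component has a goal of its own, rational synthesis looks for a Nash equilibrium (NE), a strategy profile from which no agent gains by deviating alone. An equilibrium can still be poor, since many agents may lose in it needlessly. One therefore asks for *relevant* equilibria [4], which also meet a standard of quality.

Bhaduri [2] considered two such standards for concurrent games in which each agent has an $\omega$-regular objective. The Social Welfare Decision Problem (SWDP) asks for an NE with at least a given number of winners. The Pareto Optimal Decision Problem (PODP) asks for an NE whose set of winners is not strictly contained in that of any play.

Five entries of the classification in [2] were left open. PODP was placed between NP and $\mathsf P^{\mathsf{NP}}$ for reachability, safety and coBüchi objectives, and in $\mathsf P^{\mathsf{NP}}$ for parity. SWDP for parity was placed between NP and $\mathsf P^{\mathsf{NP}}_\parallel$. We settle all five, and extend the classification to Rabin and Streett objectives and to two natural restrictions. As in [2, 3], strategies are pure and observe only states, and transition tables are explicit.

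**Theorem 1.1.** *Each problem in Table 1 is complete for the class shown.*

| Objective | SWDP | PODP | PODP, turn-based | Both problems, fixed number $n\ge4$ of agents |
|---|---|---|---|---|
| Reachability | NP † | $\Sigma_2^p$ | $\Sigma_2^p$ | P |
| Safety | NP † | NP | NP | P |
| Büchi | P | P | P | P |
| coBüchi | NP † | NP | NP | P |
| Parity | $\mathsf P^{\mathsf{NP}}_\parallel$ | $\mathsf P^{\mathsf{NP}}_\parallel$ | NP | coNP |
| Muller | PSPACE † | PSPACE † | PSPACE † | PSPACE † |
| Rabin | $\mathsf P^{\mathsf{NP}}_\parallel$ | $\Sigma_2^p$ | $\Sigma_2^p$ | coNP |
| Streett | PSPACE | PSPACE | NP | PSPACE |

*Table 1: Complexity of relevant equilibria. Entries marked † appear in [2], as do the upper bounds for Büchi objectives and for SWDP with parity objectives.*

The reachability bound closes the gap between NP and $\Sigma_2^p$ left by Brihaye et al. [4], for both qualitative and quantitative games (Corollary 3.3). The Streett bound holds for the mere existence of an NE, and so closes the gap between $\mathsf P^{\mathsf{NP}}_\parallel$ and PSPACE left by Bouyer et al. [3] (Lemma 3.13).

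Our second theorem identifies what makes Pareto optimality hard. Fix a finite set $\Gamma$ of colours and a family $\mathcal F$ of nonempty subsets of $\Gamma$. Assume that $\mathcal F$ is *nontrivial*: it contains some nonempty subset, but not all of them. In an *$\mathcal F$-game*, every agent has her own colouring of the states, and wins if the set of colours she sees infinitely often is in $\mathcal F$. Call $\mathcal F$ *overlap closed* if $X,Y\in\mathcal F$ and $X\cap Y\ne\emptyset$ imply $X\cup Y\in\mathcal F$. Every upward closed family is overlap closed.

**Theorem 1.2.** *For each fixed nontrivial $\mathcal F$, PODP for $\mathcal F$-games has the following complexity.*

1. *If $\mathcal F$ is upward closed, it is P-complete, on concurrent and on turn-based games.*
2. *If $\mathcal F$ is overlap closed but not upward closed, it is NP-complete on turn-based games. On concurrent games it is NP-hard and in $\mathsf P^{\mathsf{NP}}_\parallel$.*
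3. *If $\mathcal F$ is not overlap closed, it is $\Sigma_2^p$-complete, on concurrent and on turn-based games.*

### 1.1 Related Work

Concurrent game structures are due to Alur et al. [1]. Bouyer et al. [3] studied their pure equilibria through the suspect game, on which all our upper bounds rest. Our Büchi algorithm adapts the refinement of strongly connected components used by Ummels [15] and in [3]. The $\mathsf P^{\mathsf{NP}}_\parallel$-hardness results in Table 1 are short consequences of [3].

The closest work is Bhaduri's [2], and our results correct it in two places. First, its Pareto algorithms compare numbers of winners, although a maximal set of winners need not have maximum size. By Theorem 1.1, the resulting bound for reachability would imply $\Sigma_2^p=\mathsf P^{\mathsf{NP}}$. Second, its NP-hardness arguments for PODP use games in which only one player has choices, and such games always have a Pareto optimal NE. From [2] we use only the NP-hardness of SWDP for reachability, safety and coBüchi objectives.

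Bruyère, Raskin and Tamines [6] ask whether all Pareto optimal plays of a one-player arena satisfy a specification. They prove coNP-completeness for parity objectives and $\Pi_2^p$-completeness for Boolean Büchi objectives. Bruyère, Grandmont and Raskin [5] prove $\Pi_2^p$-hardness for a weighted reachability version. These problems involve no equilibria, but we use two ideas found there. One is to let the plays of one subarena dominate those of another. The other is to test Pareto optimality by adding one winner at a time.

Our Streett lower bound uses the game by which Hunter and Dawar [13] proved Muller games PSPACE-hard. What we add is that its winning condition can be divided between two Streett agents whose deviations cannot be told apart.

## 2 Preliminaries

### 2.1 Notation

For an infinite word $\rho$, we write $\rho[k]$ for the letter at position $k\ge0$ and $\rho[0,k]$ for the prefix ending there. The sets of letters occurring at least once and infinitely often are $\mathit{occ}(\rho)$ and $\mathit{inf}(\rho)$. A *lasso* is a word $\alpha_1\alpha_2^\omega$. We abbreviate strongly connected component to SCC.

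The class $\mathsf P^{\mathsf{NP}}_\parallel$ is polynomial time with one round of parallel queries to an NP oracle, and $\Sigma_2^p=\mathsf{NP}^{\mathsf{NP}}$. Reductions are many-one, and those proving P-hardness use logarithmic space.

### 2.2 Concurrent Game Structures

A *concurrent game structure* has a finite set $\mathsf{St}$ of states, an initial state $s_0$, and a set $\mathsf{Agt}$ of $n$ agents. At state $s$, agent $i$ has a finite nonempty set $\mathsf{avb}(s,i)$ of actions. A *legal move* $\bar a$ at $s$ selects one such action per agent, and leads to the state $\mathsf{tr}(s,\bar a)$. The input lists $\mathsf{tr}$ explicitly, so its size $N$ is at least the number of pairs $(s,\bar a)$.

The structure is *turn-based* if at each state at most one agent, its owner, has several actions. We then speak of players, and describe the structure as a graph. An agent is *active* if she has several actions at some state, and *passive* otherwise.

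A *play* is an infinite sequence of states linked by legal moves, and a *history* is a nonempty finite prefix of a play. A *strategy* maps each history to an action available at its last state. A profile $\bar\sigma$ of strategies determines one play from $s_0$, its *outcome*. A play is *compatible with $\bar\sigma_{-i}$* if agent $i$ can produce it from its first state while the others follow $\bar\sigma$.

### 2.3 Concurrent Games and Solution Concepts

**Omega-regular Games.** A game gives each agent an objective, which is the set of plays she wins. We consider the following types, where $E,F\subseteq\mathsf{St}$.

1. *Reachability* and *safety*: $\mathit{occ}(\rho)$ meets, respectively avoids, $F$.
2. *Büchi* and *coBüchi*: $\mathit{inf}(\rho)$ meets, respectively avoids, $F$.
3. *Parity*: states have priorities in $\mathbb N$, and the least priority in $\mathit{inf}(\rho)$ is even.
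4. *Rabin*: for some pair $(E,F)$ in a given list, $\mathit{inf}(\rho)$ avoids $E$ and meets $F$. A *Streett* objective is the complement of a Rabin objective.
5. *Muller*: the image of $\mathit{inf}(\rho)$ under the agent's colouring belongs to an explicitly listed family.

In the first two items we write $F_i$ for the set of agent $i$. A parity objective, and hence a Büchi or coBüchi one, can be written in polynomial time as a Rabin objective and as a Streett objective.

**Nash Equilibrium and Relevant Equilibria.** Let $\mathsf{Win}(\rho)$ be the set of winners of $\rho$. Its size is the *social welfare* of $\rho$. A profile $\bar\sigma$ is an *NE* if each agent $i$ who loses its outcome also loses every play from $s_0$ compatible with $\bar\sigma_{-i}$.

A set $W$ of agents is *feasible* if $W\subseteq\mathsf{Win}(\rho)$ for some play $\rho$ from $s_0$. A play $\rho$ from $s_0$ is *Pareto optimal* if $\mathsf{Win}(\rho)$ is a maximal feasible set. Equivalently,

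$$\mathsf{Win}(\rho)\cup\{j\}\text{ is infeasible for every }j\notin\mathsf{Win}(\rho).\tag{1}$$

The comparison is thus with plays from the initial state, as in [4] and in the algorithms of [2].

We use the following known results. Zero-sum games are turn-based games between Eve and Adam. For $\omega$-regular objectives they are determined [11].

**Proposition 2.1.**

1. *Every play has the same sets $\mathit{occ}$ and $\mathit{inf}$ as a lasso of size $O(|\mathsf{St}|^2)$ from the same state. For the objectives above, every NE outcome has the same winners as an NE outcome that is a lasso of this size [3, Section 3.1].*
2. *Zero-sum games with a reachability objective, or with an intersection of Büchi objectives, are solvable in polynomial time [11]. Whether a player with a Rabin objective wins is in NP [8]. For objectives given by Boolean formulas over the atoms "$s\in\mathit{inf}(\rho)$", the problem is in PSPACE [13].*
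3. *Whether a graph has an infinite path from a given vertex satisfying an intersection of Streett objectives is decidable in polynomial time [9].*
4. *Deciding the winner of a zero-sum Muller game is PSPACE-hard [13]. Deciding whether Eve wins for an intersection of two parity objectives is coNP-hard [7].*
5. *Deciding whether a concurrent game with parity objectives has an NE is $\mathsf P^{\mathsf{NP}}_\parallel$-hard [3, Section 5.6].*

By item 1, feasibility is always in NP. By item 3, it is in P for Büchi, coBüchi, parity and Streett objectives. It is also in P for safety: delete the unsafe states of the members of $W$ and look for an infinite path from $s_0$.

### 2.4 Rational Synthesis Problems

**Problem 1 (NE Existence).** Given a game, decide whether it has an NE. In the *constrained* version, the input also names agents who must win and agents who must lose.

**Problem 2 (SWDP).** Given a game and $v\in\mathbb N$, decide whether some NE outcome has social welfare at least $v$.

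**Problem 3 (PODP).** Given a game, decide whether some NE outcome is Pareto optimal.

*Remark.* With at most one active agent, the answer to PODP is always yes. Choose a maximal feasible set, containing the active agent if possible. Any play with these winners is an NE outcome. Our NP and $\Sigma_2^p$ lower bounds for PODP use two active players, which is therefore the least possible number.

### 2.5 The Suspect Game

We recast the construction of [3] in the form we need. For a legal move $\bar a$ at $s$ and a state $t$, let

$$\mathsf{Susp}(s,\bar a,t)=\{i\mid \mathsf{tr}(s,\langle\bar a_{-i},b\rangle)=t\text{ for some }b\in\mathsf{avb}(s,i)\}.$$

If $t=\mathsf{tr}(s,\bar a)$, this set is $\mathsf{Agt}$. Otherwise each of its members has at least two actions at $s$. It then has at most $\log_2N$ members, and at most one in a turn-based game.

A *deviation pair* is a pair $(t,Q)$ with $Q\subseteq\mathsf{Susp}(s,\bar a,t)$ for some $s,\bar a$ such that $t\neq\mathsf{tr}(s,\bar a)$. There are at most $N^3$ deviation pairs, and they can be listed in polynomial time. The pair is *punishable* if there is a profile $\bar\sigma$ such that each $i\in Q$ loses every play from $t$ compatible with $\bar\sigma_{-i}$. Punishability is preserved when $Q$ shrinks, and holds when $Q=\emptyset$.

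For a play $\rho$, let $L_k(\rho)$ be the set of its losers. In safety games only, we remove from $L_k(\rho)$ the agents whose unsafe set is visited in $\rho[0,k]$.

**Lemma 2.2.** *A play $\rho$ from $s_0$ is an NE outcome if, and only if, for each $k$ there is a legal move $\bar a_k$ leading from $\rho[k]$ to $\rho[k+1]$ such that*

$$\bigl(t,\ \mathsf{Susp}(\rho[k],\bar a_k,t)\cap L_k(\rho)\bigr)\text{ is punishable for all }t\ne\rho[k+1].$$

*Proof.* An agent in $L_k(\rho)$ wins a play $\rho[0,k]\pi$ exactly when she wins $\pi$. An agent outside $L_k(\rho)$ either wins $\rho$ or loses every extension of $\rho[0,k]$, so she cannot gain by leaving $\rho$ at step $k$.

Given an NE $\bar\sigma$ with outcome $\rho$, take $\bar a_k=\bar\sigma(\rho[0,k])$. The continuation of $\bar\sigma$ after $\rho[0,k]$ punishes each displayed pair, since otherwise one of its agents would have a profitable deviation.

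Conversely, let the agents play the moves $\bar a_k$ along $\rho$. If the play first leaves $\rho$ by going from $\rho[k]$ to $t$, they switch to a profile punishing the displayed pair. An agent who causes this alone lies in $\mathsf{Susp}(\rho[k],\bar a_k,t)$, and so does not gain. ∎

For $W\subseteq\mathsf{Agt}$, define a graph $G_W$ on $\mathsf{St}$. It has an edge $s\to s'$ if some legal move $\bar a$ leads from $s$ to $s'$ and $(t,\mathsf{Susp}(s,\bar a,t)\setminus W)$ is punishable for all $t\ne s'$. This graph grows with $W$. Except in safety games, Lemma 2.2 says that

$$\rho\text{ is an NE outcome}\iff\rho\text{ is a path from }s_0\text{ in }G_{\mathsf{Win}(\rho)}.\tag{2}$$

For a deviation pair with $Q\neq\emptyset$, the *suspect game* $\mathcal H(t,Q)$ starts at position $(t,Q)$. At $(s,P)$, Eve chooses a legal move $\bar a$. Adam then chooses a state $s'$ such that $P'=P\cap\mathsf{Susp}(s,\bar a,s')$ is nonempty, and the game continues at $(s',P')$. He can always keep $P$ unchanged by choosing $\mathsf{tr}(s,\bar a)$. Adam wins if some agent who stays in $P$ forever wins the resulting sequence of states.

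Once Eve's strategy is fixed, the sequence of states determines her moves and the sets $P$. Her strategies therefore correspond to profiles $\bar\sigma$. An agent $i\in Q$ stays in $P$ forever exactly when the sequence of states is compatible with $\bar\sigma_{-i}$. Hence Eve wins if, and only if, $(t,Q)$ is punishable. The game has polynomial size, because $2^{|Q|}\le N$.

**Lemma 2.3.** *Punishability of deviation pairs is*

1. *in P for reachability, safety, Büchi and coBüchi objectives;*
2. *in coNP for parity and Rabin objectives;*
3. *in PSPACE for Streett and Muller objectives;*
4. *in NP for parity and Streett objectives in turn-based games.*

*Proof.* (1) Mark $(s,P)$ if $s\in F_i$ for some $i\in P$. For reachability, Adam wins exactly when he can force a marked position, since he can then keep $P$ unchanged. For Büchi, he must visit marked positions infinitely often.

For $i\in Q$, let $U_i$ be the set of positions with $i\notin P$ or $s\in F_i$. For coBüchi, Eve must visit each $U_i$ infinitely often. For safety, she must visit each $U_i$ at least once. Recording which sets have been visited gives a reachability game that is at most $2^{|Q|}\le N$ times larger.

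(2) Adam's objective is a Rabin objective. Take all pairs $(E,F)$ of all agents $i\in Q$, lift them to positions, and add to $E$ the positions with $i\notin P$.

(3) Adam's objective is given by a Boolean formula of polynomial size.

(4) Here $Q=\{i\}$, and Eve's objective is the complement of that of $i$, which is a Rabin objective.

In each case Proposition 2.1(2) gives the bound. ∎

**Lemma 2.4.** *Consider any class of games with objectives of one of the types above.*

1. *If punishability is in NP, then SWDP is in NP. If also feasibility is in P, then PODP is in NP.*
2. *If punishability is in coNP, then SWDP is in $\mathsf P^{\mathsf{NP}}_\parallel$ and PODP is in $\Sigma_2^p$. If also feasibility is in P, then PODP is in $\mathsf P^{\mathsf{NP}}_\parallel$.*
3. *If punishability is in PSPACE, then so are Problems 1–3.*

*Proof.* By Proposition 2.1(1), it suffices to consider lassos $\rho$ of polynomial size. Say that $\rho$ *passes with* a set $T$ of deviation pairs if it meets the condition of Lemma 2.2 with "in $T$" in place of "punishable". This property is monotone in $T$. It is decidable in polynomial time, since $L_k(\rho)$ is constant after the first traversal of the cycle. Social welfare is computed directly, and Pareto optimality needs at most $n$ feasibility tests, by (1).

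For item 1, guess $\rho$, a set $T$, and a certificate of punishability for each member of $T$. Check that $\rho$ passes with $T$ and has the required quality. For the $\Sigma_2^p$ bound, guess $\rho$ and put all questions of punishability and feasibility to an NP oracle. For item 3, enumerate the lassos.

The $\mathsf P^{\mathsf{NP}}_\parallel$ bounds use the census technique (see [12]). For every $m$ with $0\le m\le N^3$, ask the following two NP questions, all in parallel.

- Are there $m$ distinct unpunishable pairs?
- Are there a set $U$ of $m$ unpunishable pairs and a lasso of the required quality that passes with the complement of $U$?

Take the largest $m$ for which the first answer is yes. For this $m$, the only possible $U$ is the set of all unpunishable pairs. The second answer is therefore the answer to the problem. ∎

## 3 Relevant Equilibria for Omega-regular Concurrent Games

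### 3.1 Reachability Games

**Social Welfare Problem.** SWDP is NP-hard by [2], and in NP by Lemmas 2.3 and 2.4. The same holds for safety and coBüchi objectives.

**Pareto Optimal Decision Problem.** We begin with a construction that we shall use three times. It creates plays that can dominate equilibria without being equilibrium outcomes themselves.

Let $R$ and $K$ be disjoint graphs without dead ends, with initial vertices $r_0$ and $k_0$. By a path of either graph we mean an infinite path from its initial vertex. Let $I$ be a set of passive players with objectives on these paths. A path of $R$ is *covered* if some path of $K$ is won by all of its winners in $I$.

The turn-based game $\mathcal D(R,K)$ has three further states $s_0,p,z$, with edges

$$s_0\to r_0,\qquad s_0\to p,\qquad p\to k_0,\qquad p\to z,\qquad z\to z.$$

It has three further players $A,B,D$. Player $B$ owns $p$, and $A$ owns every other state. The objectives are as follows.

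- $A$ wins exactly the plays that avoid $z$.
- $B$ wins exactly the plays that reach $z$.
- $D$ wins every play entering $K$ and no play entering $R$.
- A player in $I$ wins a play entering $R$ or $K$ exactly when she wins the path followed there.

**Lemma 3.1.** *The NE outcomes of $\mathcal D(R,K)$ are the plays entering $R$. One of them is Pareto optimal if, and only if, $R$ has an uncovered path.*

*Proof.* On the play reaching $z$, player $A$ gains by moving to $r_0$. On a play entering $K$, player $B$ gains by moving to $z$. On a play entering $R$, player $A$ wins and nobody else has a choice. This proves the first claim.

If a path of $R$ is covered, the covering play has all its winners, including $A$, and has $D$ as well. So a covered path is not Pareto optimal.

Now suppose that $\pi$ is uncovered. Among the paths of $R$ won by all winners of $\pi$, choose one with a maximal set of winners. It is also uncovered, so no play entering $R$ or $K$ dominates it. Nor does the play reaching $z$, which $A$ loses. ∎

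**Lemma 3.2.** *PODP for reachability objectives is $\Sigma_2^p$-complete. Hardness holds for turn-based games with two active players.*

*Proof.* We reduce from the $\Sigma_2^p$-complete problem [14] of deciding a formula

$$\exists x_1\cdots\exists x_e\ \forall x_{e+1}\cdots\forall x_d\ \neg\phi,\qquad \phi=C_1\wedge\dots\wedge C_m\text{ in CNF}.\tag{3}$$

The graph $K$ consists of the layers $\{k_0\},\{x_1,\neg x_1\},\dots,\{x_d,\neg x_d\}$, followed by a sink with a self-loop. Each vertex has edges to all vertices of the next layer. The graph $R$ is a copy of $K$ preceded by a new vertex $r_0$.

The set $I$ has one player for each literal over $x_1,\dots,x_e$. Her targets are the two vertices carrying that literal, one in each graph. It also has one player for each clause. Her targets are the sink of $R$ and the vertices of $K$ carrying a literal of the clause. Finally, $F_A$ consists of $k_0$ and its copy in $R$, while $F_B=\{z\}$ and $F_D=\{k_0\}$.

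A path of $R$ selects an arbitrary valuation $\tau$ of $x_1,\dots,x_e$. Its winners in $I$ are the literals true under $\tau$ and all the clause players. A path of $K$ is won by all these players exactly when its valuation extends $\tau$ and satisfies $\phi$. Thus $R$ has an uncovered path if, and only if, (3) is true. Lemma 3.1 gives hardness.

Membership follows from Lemmas 2.3(1) and 2.4(2). ∎

In the quantitative games of [4], the cost of a play for a player is the first position at which her target is visited, or $\infty$ if there is none. Players minimise costs. A play is Pareto optimal if its cost vector is minimal among the plays from $s_0$.

**Corollary 3.3.** *Deciding whether a turn-based quantitative reachability game has a Pareto optimal NE is $\Sigma_2^p$-complete.*

*Proof.* Membership is proved in [4]. For hardness, use the game of Lemma 3.2. Player $A$ pays $2$ whenever she wins, so the NE outcomes are unchanged. A literal of $x_j$ pays $j+2$ whenever she wins. A clause player pays $d+3$ in $R$, and less when she wins in $K$.

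Let $\rho$ enter $R$. It follows that a play $\rho'$ has componentwise no greater costs exactly when $\mathsf{Win}(\rho')\supseteq\mathsf{Win}(\rho)$. If the two sets are equal, then $\rho'$ also enters $R$ and has the same costs. Hence the two notions of Pareto optimality agree on NE outcomes. ∎

### 3.2 Safety and CoBüchi Games

**Pareto Optimal Decision Problem.** For these objectives feasibility is in P, which lowers the complexity.

**Lemma 3.4.** *PODP is NP-complete for safety objectives and for coBüchi objectives. Hardness holds for turn-based games with two active players.*

*Proof.* Let $\phi=C_1\wedge\dots\wedge C_m$ be a SAT instance over $x_1,\dots,x_e$. The graph $R$ consists of the layers $\{r_0\},\{x_1,\neg x_1\},\dots,\{x_e,\neg x_e\}$, connected cyclically. In $K$, the vertex $k_0$ has an edge to one sink for each clause.

The set $I$ has a player for each literal $\ell$. The set $F_\ell$ contains the vertex $\neg\ell$ of $R$ and the sinks of the clauses containing $\ell$. Put $F_A=\{z\}$, let $F_B$ contain all vertices of $R$ and $K$, and let $F_D$ contain all vertices of $R$. The argument is the same whether these sets define safety or coBüchi objectives.

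The winners in $I$ of a path of $R$ form a consistent set of literals, and every valuation occurs as such a set. The path of $K$ ending in $C_j$ is won by exactly the literals outside $C_j$. So a path of $R$ is uncovered exactly when its winning literals meet every clause. Such a path exists if, and only if, $\phi$ is satisfiable. Lemma 3.1 gives hardness.

Membership follows from Lemmas 2.3(1) and 2.4(1). ∎

### 3.3 Büchi Games

We treat the two problems together. The lower bound embeds a zero-sum game $\mathcal Z$, with initial vertex $u_0$ and objective $\Omega$ for Adam, in a turn-based game $\mathcal E(\mathcal Z)$ with players $0,1,2,3$.

Player $0$ owns Eve's vertices and Player $1$ owns Adam's. We add states $s_0,q,p$ and sinks $g,z,f$. At $s_0$, Player $1$ chooses $g$ or $q$. At $q$, Player $0$ chooses $u_0$ or $p$. At $p$, Player $2$ chooses $z$ or $f$. The winners are as follows.

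| Play | Winners |
|---|---|
| ends in $g$ | $0,2,3$ |
| ends in $z$ | $1,2$ |
| ends in $f$ | $0,1,3$ |
| enters $\mathcal Z$ | $0$, and also $1$ if the part in $\mathcal Z$ belongs to $\Omega$ |

**Lemma 3.5.** *The following are equivalent: Eve wins $\mathcal Z$; $\mathcal E(\mathcal Z)$ has an NE with social welfare at least $3$; $\mathcal E(\mathcal Z)$ has a Pareto optimal NE.*

*Proof.* The plays ending in $z$ and $f$ are not NE outcomes, because Players $0$ and $2$, respectively, can deviate and win. A play entering $\mathcal Z$ has welfare at most $2$ and is dominated by the play ending in $f$.

The remaining play $s_0g^\omega$ has the maximum welfare $3$, so it is Pareto optimal. It is an NE outcome exactly when Player $1$ can be made to lose from $q$. She wins at both $z$ and $f$. So this is possible exactly when Player $0$ can move to $u_0$ and win $\mathcal Z$ as Eve. ∎

**Lemma 3.6.** *SWDP and PODP for Büchi objectives are P-complete. Both are P-hard on turn-based games with four players in which every play ends in a sink that determines its winners.*

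*Proof.* We reduce from the monotone circuit value problem [10]. The game $\mathcal Z$ starts at the output gate. Eve chooses an input at each OR gate, and Adam at each AND gate. The inputs of the circuit are sinks, and Adam wins at the false ones. Eve wins exactly when the circuit evaluates to true, so Lemma 3.5 gives hardness. Objectives determined by the final sink can be written in each of our types.

For membership we use three facts. Punishability is in P. Feasibility is in P. Also, $\mathsf{Win}(\rho)=w(\mathit{inf}(\rho))$ for a monotone map $w$ computable in polynomial time. For each state $r$, run the following procedure, starting with $W=\mathsf{Agt}$.

1. If $r$ is unreachable from $s_0$ in $G_W$, or lies on no cycle of $G_W$, stop without output.
2. Let $S$ be the SCC of $r$ in $G_W$.
3. If $w(S)=W$, output $W$. Otherwise replace $W$ by $w(S)$ and return to step 1.

Since $G_W$ and $w$ are monotone, the successive sets $W$ decrease. There are thus at most $n+1$ rounds.

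Suppose $W$ is output. Then $G_W$ has a path from $s_0$ whose recurring states are exactly $S$. Its set of winners is $W$, so it is an NE outcome by (2).

Conversely, let $\rho$ be an NE outcome and let $r\in\mathit{inf}(\rho)$. The inclusion $\mathsf{Win}(\rho)\subseteq W$ is invariant in the run for $r$. Indeed, it makes $\rho$ a path of $G_W$, so step 1 does not stop. Moreover $\mathit{inf}(\rho)\subseteq S$, which gives $\mathsf{Win}(\rho)\subseteq w(S)$. Hence some output contains $\mathsf{Win}(\rho)$.

It now suffices to check whether some output has size at least $v$, for SWDP, or is a maximal feasible set, for PODP. ∎

*Remark.* Testing only the SCCs of the original graph, as in [2], is not enough. Let Player $1$ choose $s_0$ or $t$ at $s_0$, and let Player $2$ choose $s_0$ or a sink $u$ at $t$. Take $F_1=\{s_0\}$, $F_2=\{u\}$ and $F_3=\{t\}$. The only NE outcome is $s_0^\omega$, with winners $\{1\}$, whereas the two SCCs give $\{1,3\}$ and $\{2\}$.

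### 3.4 Parity Games

**Lemma 3.7.** *SWDP and PODP for parity objectives are $\mathsf P^{\mathsf{NP}}_\parallel$-complete. On turn-based games, PODP is NP-complete.*

*Proof.* SWDP with $v=0$ is NE existence, so it is hard by Proposition 2.1(5).

For PODP, take a parity game with $n$ agents. Give each agent a passive twin, whose priorities are hers increased by one. This changes neither the number of legal moves nor the NE outcomes. Every play now has exactly $n$ winners, and is therefore Pareto optimal. So NE existence reduces to PODP.

Both upper bounds follow from Lemmas 2.3(2) and 2.4(2), since feasibility is in P. On turn-based games, Lemma 3.4 gives NP-hardness, and Lemmas 2.3(4) and 2.4(1) give membership. ∎

### 3.5 Muller Games

**Conditions Given in the Input.**

**Lemma 3.8.** *SWDP and PODP for Muller objectives are PSPACE-complete, already on turn-based games with four players.*

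*Proof.* Apply Lemma 3.5 to a game in which Adam has a Muller objective, and use Proposition 2.1(4). Player $1$ needs two new colours, one for her winning sinks and one for her losing sink. Each other player needs only two colours. Membership follows from Lemmas 2.3(3) and 2.4(3). ∎

**Fixed Conditions.** We now fix a nontrivial family $\mathcal F$ over $\Gamma$, and write $c_i$ for the colouring of agent $i$.

**Lemma 3.9.** *For $\mathcal F$-games, the following hold.*

1. *Punishability is in coNP. It is in NP on turn-based games, and in P if $\mathcal F$ is upward closed.*
2. *If $\mathcal F$ is overlap closed, feasibility is in P.*

*Proof.* (1) Fix a deterministic parity automaton for the condition $\mathcal F$ [11], with $b$ states. Run one copy for each $i\in Q$ alongside $\mathcal H(t,Q)$. This multiplies the size by $b^{|Q|}\le N^{\log_2b}$, which is polynomial. Each agent now has a parity objective, so the proofs of Lemma 2.3(2) and (4) apply.

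Suppose $\mathcal F$ is upward closed. A nonempty set $X$ then belongs to $\mathcal F$ exactly when it meets $\Gamma\setminus Y$ for every $Y\notin\mathcal F$. The condition is thus an intersection of a fixed number of Büchi conditions, and we may take a deterministic Büchi automaton. Adam must then infinitely often reach a position where the automaton of some $i\in P$ accepts. This is a Büchi game of polynomial size.

(2) A set $W$ is feasible exactly when, for some reachable state $r$, there is a closed walk through $r$ whose set $S^*$ of states has $c_i(S^*)\in\mathcal F$ for all $i\in W$. For each reachable $r$, start with $S=\mathsf{St}$ and repeat the following steps.

1. Fail if $r$ lies on no cycle within $S$. Otherwise replace $S$ by the SCC of $r$ in the subgraph induced by $S$.
2. Succeed if $c_i(S)\in\mathcal F$ for all $i\in W$. Otherwise choose $i\in W$ with $c_i(S)\notin\mathcal F$.
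3. Consider the sets $X\in\mathcal F$ with $c_i(r)\in X\subseteq c_i(S)$. Fail if there are none. Otherwise let $M$ be their union, and delete from $S$ every state $s$ with $c_i(s)\notin M$.

The sets in step 3 share the colour $c_i(r)$, so $M\in\mathcal F$ by overlap closure. Hence $M\ne c_i(S)$, and at least one state is deleted. The procedure therefore takes polynomial time.

On success, a closed walk covering $S$ is a witness. Conversely, any witness $S^*$ through $r$ stays inside $S$, because $c_i(S^*)$ is one of the sets in step 3. So the procedure does not fail when such a witness exists. ∎

*Proof of Theorem 1.2.* For the lower bounds we may label a state, for each player, by a nonempty *set* of colours, and judge a play by the union of its recurring labels. To recover an $\mathcal F$-game, replace each state by a chain of $|\Gamma|$ states. Along the chain each player's label is listed, with repetitions, and the original choice is made at its end. This preserves winners and equilibria.

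Since $\mathcal F$ is nontrivial, we can make a player win, or lose, all plays that remain in a given part of the graph. We label that whole part by one set inside, or outside, $\mathcal F$. Lemma 3.6 therefore gives P-hardness, and the objectives of $A,B,D$ in $\mathcal D(R,K)$ are expressible.

If $\mathcal F$ is not upward closed, choose $X\subset Y$ with $X\in\mathcal F$ and $Y\notin\mathcal F$. Labelling $F_i$ by $Y$ and all other states by $X$ expresses a coBüchi objective. Lemma 3.4 gives NP-hardness.

If $\mathcal F$ is not overlap closed, choose $X,Y\in\mathcal F$ and $\gamma\in X\cap Y$ with $X\cup Y\notin\mathcal F$. We reduce from (3), after adding to $\phi$ the clause $x_j\vee\neg x_j$ for each $j\le d$. Let $R$ be the cyclic graph of Lemma 3.4 on $x_1,\dots,x_e$. Let $K$ consist of the layer $\{k_0\}$ and one layer per clause, connected cyclically. The layer of a clause has one vertex for each of its literals. The set $I$ contains two kinds of players.

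- For each literal $\ell$ over $x_1,\dots,x_e$, there is a player whose label is $X\cup Y$ on the vertices of $R$ and $K$ carrying $\neg\ell$, and $X$ elsewhere.
- For each $j\le d$, there is a player $V_j$ whose label is $X$ throughout $R$. In $K$, her label is $X$ on vertices carrying $x_j$, $Y$ on those carrying $\neg x_j$, and $\{\gamma\}$ elsewhere.

A path of $R$ is won by every $V_j$ and by a consistent set of literals. Every valuation of $x_1,\dots,x_e$ occurs as such a set.

On a path of $K$, the recurring literals meet every clause. In particular, they include a literal of every variable. So $V_j$ sees $X$, $Y$ or $X\cup Y$, and she wins exactly when only one literal of $x_j$ recurs. Hence all the $V_j$ win exactly when the recurring literals form a valuation, which then satisfies $\phi$. In that case a literal player wins exactly when her literal is true. Every satisfying valuation arises in this way, by always choosing a true literal in each clause.

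A path of $R$ is therefore covered exactly when its winning literals extend to a satisfying valuation of $\phi$. So an uncovered path exists if, and only if, (3) is true. Lemma 3.1 gives $\Sigma_2^p$-hardness.

The upper bounds in cases 2 and 3 follow from Lemmas 3.9 and 2.4. In case 1, the map $w(S)=\{i\mid c_i(S)\in\mathcal F\}$ is monotone, and punishability and feasibility are in P by Lemma 3.9. The algorithm of Lemma 3.6 applies. ∎

### 3.6 Rabin Games

**Lemma 3.10.** *For Rabin objectives, SWDP is $\mathsf P^{\mathsf{NP}}_\parallel$-complete and PODP is $\Sigma_2^p$-complete. The latter is hard on turn-based games with two pairs per player.*

*Proof.* SWDP inherits hardness from Lemma 3.7. For PODP, take $\Gamma=\{0,1,2\}$ and $\mathcal F=\{\{0\},\{0,1\},\{0,2\}\}$. This is the Rabin condition with pairs $(\{1\},\{0\})$ and $(\{2\},\{0\})$. It is not overlap closed, so Theorem 1.2(3) gives hardness. The upper bounds follow from Lemmas 2.3(2) and 2.4(2). ∎

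### 3.7 Streett Games

Punishing one Streett agent means winning a Rabin game. Punishing two at once turns out to be PSPACE-hard. The game in the next proof is that of Hunter and Dawar [13], and we include its correctness argument.

**Lemma 3.11.** *Deciding whether Eve wins a zero-sum game is PSPACE-hard when her objective is the intersection of a Rabin objective and a parity objective.*

*Proof.* Let $\Phi=\mathsf Q_1x_1\cdots\mathsf Q_dx_d\,\psi$ be a quantified Boolean formula, where $\psi$ is a nonempty disjunction of nonempty conjunctions of literals, called terms. Deciding such formulas is PSPACE-complete [14].

The arena has an initial vertex $u_0$, a vertex for each term, and a vertex for each literal. At $u_0$, Eve chooses a term. Adam chooses one of its literals, and the play returns to $u_0$. The *leading variable* of a play is the variable $x_j$ of least index that has a recurring literal. Eve wins in two cases:

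- $x_j$ is existential and exactly one of its literals recurs;
- $x_j$ is universal and both of its literals recur.

Suppose $\Phi$ is true. Fix functions that make $\psi$ true by setting each existential variable from the universal variables of smaller index. Eve maintains values for the universal variables, completes them by these functions, and chooses a true term. Adam must choose a true literal. If its variable is universal, Eve flips that variable.

Eventually the universal variables before the leading variable $x_j$ stop changing. If $x_j$ is existential, its value is then constant, so only one of its literals recurs. If $x_j$ is universal, its value changes exactly when it is chosen, so its two literals alternate. Eve wins in both cases.

Suppose $\Phi$ is false. Fix functions that make $\psi$ false by setting each universal variable from the existential variables of smaller index. Adam maintains values for the existential variables and completes them by these functions. He chooses a false literal of Eve's term, and flips its variable if it is existential. By the same argument, a universal leading variable has one recurring literal and an existential one has two. So Adam wins.

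It remains to decompose Eve's objective. Let $E_j$ be the set of literals of $x_1,\dots,x_{j-1}$. The Rabin objective has the following pairs:

- $(E_j\cup\{\neg x_j\},\{x_j\})$ and $(E_j\cup\{x_j\},\{\neg x_j\})$, for existential $x_j$;
- $(E_j,\{x_j\})$, for universal $x_j$.

In the parity objective both literals of $x_j$ have priority $2j$, except that the positive literal of a universal $x_j$ has priority $2j+1$. All other vertices have priority $2d+2$.

Only the pairs of the leading variable $x_j$ can be satisfied. If $x_j$ is existential, the parity objective holds, and the Rabin objective says that exactly one of its literals recurs. If $x_j$ is universal, the Rabin objective says that $x_j$ recurs, and the parity objective says that $\neg x_j$ recurs. The intersection is therefore Eve's objective. ∎

Now let $\mathcal Z$ be a zero-sum game with initial vertex $u_0$, in which Adam's objective is $\Omega_1\cup\Omega_2$. Suppose that $\Omega_1,\Omega_2$ are both Streett objectives or both parity objectives. We define a concurrent game $\mathcal C(\mathcal Z)$ with agents $0,1,2,3$. Its use of several suspects is in the spirit of the parity lower bound of [3].

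Agent $0$ moves at Eve's vertices. At a vertex of Adam with successors $w_0,\dots,w_{b-1}$, agents $1$ and $2$ choose $a_1,a_2\in\{0,\dots,b-1\}$, and the play goes to $w_{(a_1+a_2)\bmod b}$.

We add states $s_0,q$ and sinks $g,h$. At $s_0$, agents $1$ and $2$ each choose a bit; equal bits lead to $g$ and different bits to $q$. At $q$, agents $0$ and $3$ each choose a bit; equal bits lead to $u_0$ and different bits to $h$. The winners are as follows.

| Play | Winners |
|---|---|
| ends in $g$ | $0,3$ |
| ends in $h$ | $1,2,3$ |
| enters $\mathcal Z$ | $0$, and each $j\in\{1,2\}$ for which the part in $\mathcal Z$ belongs to $\Omega_j$ |

The transition table has polynomial size. The objectives can be written in the same type as $\Omega_1,\Omega_2$. For parity, use an even or odd priority on each part where an agent's payoff is constant. For Streett, add the pair $(\emptyset,F)$ to the complementary Rabin objective for each part $F$ where she always loses.

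**Lemma 3.12.** *If Eve wins $\mathcal Z$, then $\mathcal C(\mathcal Z)$ has a Pareto optimal NE. Otherwise it has no NE.*

*Proof.* On a play through $q$, one of agents $0$ and $3$ loses, and she can win by changing her bit. So the only possible NE outcome is $s_0g^\omega$. This play is Pareto optimal, since no other play is won by both $0$ and $3$.

Suppose Eve wins. Let the agents choose equal bits at $s_0$ and at $q$, and let agent $0$ follow Eve's winning strategy in $\mathcal Z$. A deviation by agent $1$ or $2$ that changes the outcome leads to a play of $\mathcal Z$ outside $\Omega_1\cup\Omega_2$. So this profile is an NE.

Conversely, let $\bar\sigma$ be an NE. After $s_0q$ it must lead to $u_0$, or agent $1$ would gain by changing her bit at $s_0$. The strategy of agent $0$ after $s_0q$ defines a strategy for Eve. Let $\pi$ be a play of $\mathcal Z$ consistent with it, and let $j\in\{1,2\}$. Against the fixed pure strategy of her partner, agent $j$ can select any successor at $s_0$ and at each vertex of Adam. Hence $s_0q\pi$ is compatible with $\bar\sigma_{-j}$. Since $j$ loses the outcome, $\pi\notin\Omega_j$. Eve's strategy is therefore winning. ∎

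**Lemma 3.13.** *For Streett objectives, NE existence, constrained NE existence, SWDP and PODP are PSPACE-complete, already with four agents. On turn-based games, PODP is NP-complete.*

*Proof.* In Lemma 3.11, Adam's objective is a union of two Streett objectives. Lemma 3.12 gives hardness of all four problems, using empty constraints and the threshold $v=0$. Membership follows from Lemmas 2.3(3) and 2.4(3).

On turn-based games, Lemma 3.4 gives NP-hardness. Lemmas 2.3(4) and 2.4(1) give membership, since feasibility is in P. ∎

### 3.8 Games with a Fixed Number of Agents

**Lemma 3.14.** *For each fixed $n\ge4$, SWDP and PODP are P-complete for reachability, safety, Büchi and coBüchi objectives, coNP-complete for parity and Rabin objectives, and PSPACE-complete for Streett and Muller objectives.*

*Proof.* For $n=4$, P-hardness is Lemma 3.6, and the PSPACE cases are Lemmas 3.8 and 3.13. Proposition 2.1(4) and Lemma 3.12 give coNP-hardness for parity objectives, and hence for Rabin objectives. For larger $n$, add passive agents who always lose.

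For the P and coNP upper bounds, first leave safety aside. Call $W$ *supported* if $G_W$ has an infinite path from $s_0$ won by all members of $W$. By (2) and the monotonicity of $G_W$, such a path is an NE outcome. Conversely, the set of winners of every NE outcome is supported. So SWDP asks for a supported set of size at least $v$, and PODP asks for a supported set that is maximal feasible.

There are only $2^n$ sets $W$. Given the punishable pairs, support and feasibility are path problems that take polynomial time for fixed $n$. For reachability, record which targets have been visited. For Büchi, coBüchi and parity, use Proposition 2.1(3). For Rabin, try every choice of one pair per member of $W$, and then use Proposition 2.1(3).

For safety, use vertices $(s,J)$, where $J$ is the set of agents whose unsafe states have been visited up to and including $s$. Define the edges leaving $(s,J)$ as in $G_{W\cup J}$, and look for an infinite path on which $J\cap W=\emptyset$. By Lemma 2.2, this notion of support has the same two properties as before.

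In each case we obtain a polynomial-time algorithm whose input includes the set of punishable pairs, and whose answer is monotone in that set. When punishability is in P, both problems are therefore in P. When it is in coNP, a negative answer has a short certificate. It consists of a set $U$ of unpunishable pairs, with their certificates, such that the algorithm answers no on the complement of $U$. ∎

This completes the proof of Theorem 1.1.

## 4 Conclusion

We have determined the complexity of both relevant equilibrium problems for eight standard types of objectives. Two separate tasks account for the classes above NP. Testing whether a set of agents can win together raises PODP to $\Sigma_2^p$ for reachability and Rabin objectives, even in turn-based games. Punishing several suspects at once raises it from NP to $\mathsf P^{\mathsf{NP}}_\parallel$ for parity objectives, and from NP to PSPACE for Streett objectives.

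In case 2 of Theorem 1.2, we have not determined the exact complexity on concurrent games for every $\mathcal F$. Games with two or three agents, and games whose transition functions are given by circuits, also remain to be classified.
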